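# CONSISTENT ESTIMATION IN HELLINGER DISTANCE WITHOUT A DOMINATING MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown law on a Polish space is to be estimated in Hellinger distance from i.i.d. observations. We show that a model admits a consistent estimator if and only if it is dominated by a random measure built from finite parts of the sample, and we express the best limiting risk in the same terms. Under Martin's axiom, for analytic models and universally measurable estimators, this risk equals the supremum of the limiting Bayes risks. With Borel estimators the equality can fail.

No additional axiom is needed for the following. A weakly closed convex model is estimable exactly when it is dominated. A model on $\mathbf R^d$ invariant under real-analytic diffeomorphisms is estimable exactly when no member has a singular continuous part. A single estimator is consistent for all images of densities under maps definable from polynomials and the exponential.

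## 1. Introduction

Birgé [3] proved that the minimax risk on a Hellinger ball of radius $r$ in an infinite space is $r^2$ for every sample size. His unfavourable laws depend on $n$, and they lie in a dominated set, on which a consistent estimator exists. Yet on an uncountable space a full ball is not dominated. One is led to ask whether an undominated model defeats the statistician even when the law stays fixed and $n$ tends to infinity, by how much, and whether such a defeat can always be traced to a prior.

Two cases are classical. No estimator is consistent in variation, or equivalently in Hellinger distance, for all laws on the line (Čencov [5], Devroye and Györfi [6]). A consistent estimator does exist when the non-atomic parts are dominated by a known measure (Barron, Györfi and van der Meulen [1]). The criterion of Le Cam and Schwartz [11] concerns parameters with values in a separable space, whereas an undominated model is never separable for the Hellinger distance. For one prior and one dominating measure, convergence of the predictive laws in variation is studied in [2]. For undominated testing problems there is a minimax formula, which involves finitely additive measures [10].

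We treat general models. Theorem 1 identifies the right notion of domination. The main result is Theorem 3: under Martin's axiom, an analytic model has a universally measurable consistent estimator as soon as the Bayes risk tends to zero for every countably additive prior. Nothing of the kind holds for real parameters. The indicator that a normal mean is rational has vanishing Bayes risk under every prior, but has no consistent estimator, since it is not of the first Baire class.

Theorem 6 shows that Theorem 3 fails for Borel estimators. Theorems 2, 4 and 5 compute the risk for three large families of models. Martin's axiom is used only in Proposition 3 and Theorem 3. We do not consider rates of convergence.

Let us fix the notation. The space $\Omega$ is Polish and uncountable, and the set $\mathscr P_1(\Omega)$ of its probabilities has the weak topology. A *model* is a non-empty set $\mathscr P\subset\mathscr P_1(\Omega)$. It is *analytic* if it is a continuous image of $\Theta=\mathbf N^{\mathbf N}$, as every Borel model is. For descriptive set theory we refer to [9]. We write $\|\cdot\|$ for the total variation norm and put
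$$\varrho(P,Q)=\int\sqrt{dP\,dQ},\qquad h^2=1-\varrho .$$

An *estimator* is a sequence $T=(T_n)_{n\ge0}$ of maps $T_n:\Omega^n\to\mathscr P_1(\Omega)$ which are universally measurable, that is, measurable for the completion of every Borel probability. It is *Borel* if all the $T_n$ are Borel. The model is *estimable* if some estimator satisfies $\mathbb E_Ph^2(P,T_n)\to0$ for all $P\in\mathscr P$. The *limiting minimax risk* is
$$R(\mathscr P)=\inf_T\,\sup_{P\in\mathscr P}\,\limsup_n\,\mathbb E_P\,h^2(P,T_n),$$
and $R^{\rm Bor}(\mathscr P)$ is the same infimum over Borel estimators.

A *prior* is a Borel probability $\pi$ carried by a Borel subset of $\mathscr P$. We put $\pi^n=\int P^n\,\pi(dP)$ and
$$\underline R(\mathscr P)=\sup_\pi\,\lim_n\,\inf_{T_n}\int \mathbb E_P\,h^2(P,T_n)\,\pi(dP).$$
Any $T_n$ agrees with a Borel map outside a $\pi^n$-null set, and this set is $P^n$-null for $\pi$-almost every $P$. Under a fixed prior we may therefore consider Borel estimators only. Fatou's lemma gives
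$$\underline R\le R\le R^{\rm Bor}. \tag{1}$$

## 2. Construction of estimators from a random dominating measure

The notions above are preserved by Borel isomorphisms of $\Omega$. Unless another space is specified, we take $\Omega=\{0,1\}^{\mathbf N}$ in the proofs.

For a finite measure $\mu$, let
$$A(P,\mu)=\sup_{c>0}\|P\wedge c\mu\|$$
be the mass of the part of $P$ which is absolutely continuous with respect to $\mu$. This is a Borel function of $(P,\mu)$, and $A(P,\mu_k)\uparrow A(P,\mu)$ when $\mu_k\uparrow\mu$. By the Cauchy–Schwarz inequality,
$$\varrho(P,Q)\le\sqrt{A(P,Q)}. \tag{2}$$
Moreover,
$$A(P,\mu)\le P(S)+A(P,\kappa)\quad\text{if }\mu\ll\kappa\text{ outside the set }S. \tag{3}$$

Let $I$ run over the finite tuples of distinct positive integers, including the empty one, for which $\max I=0$. Fix weights $\omega_I>0$ with $\sum_{\max I=n}\omega_I=2^{-n}$. To an estimator $T$ and a sample $X=(X_1,X_2,\dots)$ we attach the measure
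$$\Lambda_T(X)=\sum_I\omega_I\,T_{|I|}(X_I).$$
Its null sets do not change when the observations are permuted. By the Hewitt–Savage law, $A(P,\Lambda_T(X))$ is almost surely equal, under $P$, to a constant $a_T(P)$. This constant is a Borel function of $P$ if $T$ is Borel. Put
$$a(\mathscr P)=\sup_T\,\inf_{P\in\mathscr P}a_T(P).$$
The supremum is attained, because $T=\sum_i2^{-i}T^i$ satisfies $a_T\ge a_{T^i}$ for every $i$. Thus $a(\mathscr P)=1$ means that, for some $T$, every $P\in\mathscr P$ satisfies $P\ll\Lambda_T(X)$ almost surely. We then say that $\mathscr P$ is *dominated by the sample*.

The next construction adapts the histogram of [1] to a random reference measure, and truncates it.

**PROPOSITION 1.** *Let $T$ be an estimator and $0<a\le1$. There is an estimator $T^*$, Borel if $T$ is, such that*
$$\liminf_n\varrho(P,T_n^*)\ge\sqrt a\quad\text{a.s. whenever }a_T(P)\ge a .$$

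Proof. Let $\lambda$ be the coin-tossing measure, and put
$$\Lambda=\lambda+\Lambda_T(X),\qquad \Lambda_n=\lambda+\sum_{\max I\le n}\omega_IT_{|I|}(X_I).$$
Then $\|\Lambda-\Lambda_n\|=2^{-n}$. Let $\mathscr C_n$ be the partition into cylinders of length $\lfloor\frac14\log_2n\rfloor$, and let $\hat P_n$ be the empirical measure. Define
$$H_n=\sum_{C\in\mathscr C_n}\hat P_n(C)\,\Lambda_n(\cdot\mid C),\qquad g_n=\sum_{C\in\mathscr C_n}\frac{P(C)}{\Lambda(C)}\,1_C .$$

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $|\hat P_n(C)-P(C)|\le n^{-1/3}$ for all $C\in\mathscr C_n$ and all large $n$. There are at most $n^{1/4}$ cells, each of $\lambda$-measure at least $n^{-1/4}$. Hence, for large $n$,
$$\|H_n-g_n\Lambda\|\le n^{-1/12}+2^{1-n}n^{1/4}.$$
Whatever the realization of $\Lambda$, the martingale $g_n$ converges $\Lambda$-a.e. to the density of the absolutely continuous part of $P$. Consequently, almost surely,
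$$\|H_n\wedge c\Lambda_n-P\wedge c\Lambda\|\to0\quad\text{for every }c>0. \tag{4}$$

The probability $H_n$ has a bounded density with respect to $\Lambda_n$, so there is a least $c_n$ with $\|H_n\wedge c_n\Lambda_n\|=a$. Take
$$T_n^*=a^{-1}(H_n\wedge c_n\Lambda_n).$$
Suppose $a_T(P)\ge a$, and let $0<b<a$. Almost surely there is a $c$ for which $V=P\wedge c\Lambda$ has mass $b$. By (4), $c_n\ge c$ for large $n$. Using (4) again, and $V\le P$, we get
$$\liminf_n\varrho(P,T_n^*)\ge\varrho(V,V/a)=b/\sqrt a .$$
Let $b$ increase to $a$, q.e.d.

**THEOREM 1.** *Let $\mathscr P$ be any model and $a=a(\mathscr P)$.*

(i) *For every estimator $T$ and every $\eta>0$ there is a $P\in\mathscr P$ such that, almost surely, $h^2(P,T_n)\ge1-\sqrt a-\eta$ for all $n$.*

(ii) *Some estimator satisfies $\limsup_nh^2(P,T_n)\le1-\sqrt a$ almost surely, for every $P\in\mathscr P$.*

*Hence $R(\mathscr P)=1-\sqrt{a(\mathscr P)}$, and $\mathscr P$ is estimable if and only if it is dominated by the sample. The same holds if all estimators, including those in the definition of $a$, are required to be Borel.*

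Proof. Since $T_n(X_1,\dots,X_n)\ll\Lambda_T(X)$, inequality (2) gives
$$\varrho(P,T_n)\le\sqrt{a_T(P)}\quad\text{for all }n,\text{ a.s.} \tag{5}$$
This proves (i). Assertion (ii) is trivial if $a=0$. Otherwise apply Proposition 1 to an estimator which attains $a(\mathscr P)$, q.e.d.

**COROLLARY 1.** *Given countably many estimable models, one estimator is almost surely consistent for all countable mixtures of their members.*

Proof. Some $T$ has $a_T=1$ on all the models. Let $P=\sum c_iP_i$ with $c_i>0$ and $a_T(P_i)=1$. A sample $X$ from $P$ can be realized so that it contains an infinite sample $X^i$ from each $P_i$. Then $P_i\ll\Lambda_T(X^i)\ll\Lambda_T(X)$, so $a_T(P)=1$, q.e.d.

Domination by the sample goes well beyond densities and atoms. Call a map *definable* if its graph is first-order definable in $(\mathbf R,+,\cdot,<,\exp)$, with real parameters allowed. Polynomial maps are definable. So are feed-forward networks with rectified linear or logistic units, whatever their architecture and real weights.

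**THEOREM 2.** *On $\mathbf R^d$ there is one Borel estimator which is almost surely consistent for the law of $g(Z)$, for every $e$, every definable $g:\mathbf R^e\to\mathbf R^d$, and every $Z$ with a Lebesgue density.*

Proof. The structure is o-minimal [18], and we use two standard consequences.

First, a definable map is Borel, and it is $C^1$ with constant rank near almost every point [7, Chapters 3 and 7].

Second, let ${\rm dcl}(B)$ be the set of values at $B$ of the functions definable without parameters. This closure has the exchange property [17]. It therefore gives a dimension, analogous to transcendence degree, with
$$\dim(x,y)=\dim(x)+\dim(y\mid x).$$
Here $\dim(y\mid x)=0$ exactly when the coordinates of $y$ lie in ${\rm dcl}(x)$. Since ${\rm dcl}(x)$ is countable, a vector $U\in\mathbf R^m$ with a density has $\dim(U\mid x)=m$ almost surely.

Let $\gamma_m$ be the standard normal law on $\mathbf R^m$. Let $f:(\mathbf R^d)^n\times\mathbf R^m\to\mathbf R^d$, $m\ge0$, run over the countably many maps definable without parameters. Take for $T_n(x)$ a mixture, with fixed positive weights, of the images of $\gamma_m$ under the maps $f(x,\cdot)$. By Proposition 1, it suffices to prove $a_T(P)=1$ for the law $P$ of $g(Z)$.

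By the rank theorem, almost all of $\mathbf R^e$ is covered by countably many boxes on each of which some $m$ coordinates of $g$ form a submersion and determine the other coordinates. The image of such a box is the graph of a definable function, and submersions preserve absolute continuity. By the proof of Corollary 1, we may thus assume that, up to the order of the coordinates,
$$X_i=(U_i,F(U_i)),$$
where $U_i\in\mathbf R^m$ has a density and $F$ is definable from $p$ real parameters.

Almost surely, $\dim(U_{n+1}\mid X_1,\dots,X_n)=m$ for all $n$, while $\dim(X_1,\dots,X_n)\le p+nm$. By additivity, for all but at most $p$ values of $n$ we have
$$X_{n+1}=f(X_1,\dots,X_n,U_{n+1})\quad\text{for one of the maps }f. \tag{6}$$
The restriction of $P$ to $\{(u,v):(u,v)=f(x,u)\}$ is the image under $f(x,\cdot)$ of an absolutely continuous measure, so it is dominated by $T_n(x)$. Hence $a_T(P)$ is at least the probability of (6), which tends to 1, q.e.d.

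## 3. Construction of unfavourable priors

For finite measures $\mu$ and $\kappa$, let $E_t$ be the set of $y$ such that $\mu(C)\le t\kappa(C)$ for all cylinders $C\ni y$. Then $\mu\le t\kappa$ on $E_t$, and $\kappa(E_t^c)\le\|\mu\|/t$. So the set
$$S(\mu,\kappa)=\bigcap_{t\in\mathbf N}E_t^c$$
is $\kappa$-null, and $\mu\ll\kappa$ outside it. The relation $y\in S(\mu,\kappa)$ is Borel in $(y,\mu,\kappa)$.

**LEMMA 1.** *Let $\pi$ be a prior on $\mathscr P$.*

(a) *If $\int a_T\,d\pi\le c$ for all Borel $T$, then $\underline R(\mathscr P)\ge1-\sqrt c$.*

(b) *Let $L$ be a Borel estimator. Suppose that, for every $n\ge0$, $\pi^{n+1}$ vanishes on the Borel sets $N\subset\Omega^n\times\Omega$ whose sections $N_x$ are all $L_n(x)$-null. Then, for every Borel $T$, $a_T\le a_L$ holds $\pi$-a.e.*

Proof. Part (a) follows from (5) and Jensen's inequality.

For (b), put $S_I=S(T_{|I|}(X_I),L_{|I|}(X_I))$. By hypothesis, for $\pi$-almost every $P$ we have almost surely $P(S_I)=0$ for all $I$. Outside $\bigcup_IS_I$ we have $\Lambda_T(X)\ll\Lambda_L(X)$, and (3) applies, q.e.d.

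Say that $\mathscr P$ is *closed under mixtures* if $\int P\,\pi(dP)\in\mathscr P$ for every prior $\pi$. Weakly closed convex sets have this property, by the Hahn–Banach theorem. Put
$$a_0(\mathscr P)=\sup_{\mu\in\mathscr P_1(\Omega)}\ \inf_{P\in\mathscr P}A(P,\mu).$$
This supremum is also attained, so $a_0=1$ means that $\mathscr P$ is dominated.

The next proof combines a Cantor scheme, of the kind used for capacities that no measure dominates [15], with a random singular measure in the manner of [8] and [6].

**PROPOSITION 2.** *Let $\mathscr P$ be analytic and closed under mixtures, and let $a_0(\mathscr P)<c\le1$. There are a prior $\pi$ and a probability $M$ such that $\pi^n\ll M^n$ for all $n$, and $A(P,M)\le c$ for $\pi$-almost every $P$.*

Proof. Write $\mathscr P=\{P_\theta:\theta\in\Theta\}$ with $\theta\mapsto P_\theta$ continuous. Call a subset of $\Theta$ *small* if $A(P_\theta,\mu)\ge c$ on it for some $\mu$. Countable unions of small sets are small, and $\Theta$ is not small. After removing all small open sets, we are left with a non-empty closed set $F$, no non-empty relatively open subset of which is small.

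Let $\Sigma=\{0,1\}^2$ and $U_\emptyset=F$. For $s\in\Sigma^k$, $k\ge1$, we construct non-empty relatively open sets $U_s\subset F$ and clopen sets $C_s\subset\Omega$. Each $U_s$ will have diameter at most $2^{-k}$ and closure contained in its predecessor. The $C_s$ of a given level will be disjoint, and
$$P_\theta(C_s)>1-c\quad\text{for }\theta\in U_s. \tag{7}$$

To construct level $k$, take the words $s$ one after another. Choose $\theta_s$ in the predecessor of $U_s$ so that the singular part of $P_{\theta_s}$, with respect to the sum of the laws already chosen at this level, has mass greater than $1-c$. These singular parts are mutually singular. By regularity there are disjoint compact sets, and then disjoint clopen sets $C_s$, with $P_{\theta_s}(C_s)>1-c$. Continuity provides the $U_s$.

Each $z\in\Sigma^{\mathbf N}$ determines one point of $\bigcap_kU_{z|k}$, continuously in $z$. Call the corresponding law $P_z$. Let $\lambda$ be uniform on $\Sigma^{\mathbf N}$, and put $M=\int P_z\,\lambda(dz)$.

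Attach an independent fair bit $\xi(w)$ to every finite binary word $w$. Given $\xi$, let $G_\xi$ be the law of $z=((u_k,v_k))_{k\ge1}$, where the $u_k$ are independent fair bits and $v_k=\xi(u_1\dots u_k)$. Let $\pi$ be the law of
$$P_\xi=\int P_z\,G_\xi(dz)\in\mathscr P .$$

The $u$-sequences of $n$ independent draws from $G_\xi$ have distinct prefixes from some level on. Conditionally on these sequences, and averaging over $\xi$, the later $v$-bits are independent, fair, and independent of the earlier ones. Hence $\mathbb E\,G_\xi^n\ll\lambda^n$, and so $\pi^n\ll M^n$.

Finally, let $D_k$ be the union of the $C_s$ over the words $s\in\Sigma^k$ charged by $G_\xi$. By (7), $P_\xi(D_k)\ge1-c$. Each word is charged with probability $2^{-k}$ and the $C_s$ are disjoint, so $\mathbb E\,M(D_k)\le2^{-k}$. Thus $M(D_k)\to0$ almost surely, which gives $A(P_\xi,M)\le c$, q.e.d.

For a general model we cannot form mixtures, and the prior must be obtained by duality. We shall use two consequences of Martin's axiom. This axiom follows from the continuum hypothesis, so it is consistent with the usual axioms.

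(M1) For a finite Borel measure on a Polish space, a union of fewer than $2^{\aleph_0}$ null sets is null. Hence a union of fewer than $2^{\aleph_0}$ measurable sets is measurable [12].

(M2) There is a *medial limit* (Mokobodzki; see [14], [16]). This is a linear functional $\operatorname{med}$ on bounded sequences, lying between $\liminf$ and $\limsup$, with the following property. If the $f^r$ are uniformly bounded and universally measurable, then $\operatorname{med}_rf^r$ is universally measurable, and
$$\mu(\operatorname{med}_rf^r)=\operatorname{med}_r\mu(f^r)$$
for every finite Borel measure $\mu$.

Let $Y_1,Y_2,\dots$ be compact metric spaces. A *null system* $N$ assigns to each $j$ and each $\mu\in\mathscr P_1(Y_j)$ a Borel $\mu$-null set $N_j(\mu)$. No regularity in $\mu$ is required. We call $N$ *Borel* if the relations $y\in N_j(\mu)$ are Borel in $(\mu,y)$.

**PROPOSITION 3.** *Assume* (M2). *For $\theta\in\Theta$ and $j\ge1$, let $\mu_j^\theta$ be a probability and $Q_j^\theta$ a sub-probability on $Y_j$, both weakly continuous in $\theta$. Suppose that*
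$$\Theta_N=\{\theta:\ Q_j^\theta(N_j(\mu_j^\theta))=0\text{ for all }j\}$$
*is non-empty for every null system $N$. Then, for every $\varepsilon>0$, there is a compactly supported probability $\sigma$ on $\Theta$ such that*
$$\sum_j\int Q_j^\theta(N_j(\mu_j^\theta))\,\sigma(d\theta)\le\varepsilon\quad\text{for every Borel null system }N. \tag{8}$$

Proof. We follow the pattern of Choquet's capacitability argument. An exhaustion step lets us impose the infinitely many constraints one at a time.

A *test* $f$ assigns to each $j$ and $\mu$ a universally measurable function $f_j(\mu,\cdot):Y_j\to[0,1]$. For $u=(n_1,\dots,n_l)$ put
$$\Theta(u)=\{\theta:\theta_j\le n_j\text{ for }j\le l\},$$
$$G_u(f,\theta)=\sum_{j\le l}\int f_j(\mu_j^\theta,y)\,(Q_j^\theta-n_j\mu_j^\theta)(dy),$$
$$\delta_u(N)=\sup_f\ \inf\{G_u(f,\theta):\theta\in\Theta(u)\cap\Theta_N\}\in[0,\infty],$$
where $\inf\emptyset=\infty$.

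The number $\delta_u(N)$ increases with $N$. A countable union of null systems is a null system, and there are countably many $u$. So a single system $N^*$ maximizes all the $\delta_u$ at once. Write $\delta_u=\delta_u(N^*)$. By hypothesis, $\delta_\emptyset=0$.

We claim that if $\delta_u<\varepsilon$, then $\delta_{(u,r)}<\varepsilon$ for some integer $r$. Suppose not, and take $t$ with $\delta_u<t<\varepsilon$. For each $r$ there is a test $f^r$ with
$$G_{(u,r)}(f^r,\cdot)\ge t\quad\text{on }\Theta(u,r)\cap\Theta_{N^*}.$$
Let $f=\operatorname{med}_rf^r$. Fix $\theta\in\Theta(u)\cap\Theta_{N^*}$, and write $\mu=\mu_{l+1}^\theta$, $Q=Q_{l+1}^\theta$. For $r\ge\theta_{l+1}$ we have
$$r\,\mu\big(f_{l+1}^r(\mu,\cdot)\big)\le l+1,\qquad G_u(f^r,\theta)+Q\big(f_{l+1}^r(\mu,\cdot)\big)\ge t .$$
By (M2),
$$\mu\big(f_{l+1}(\mu,\cdot)\big)=0,\qquad G_u(f,\theta)+Q\big(f_{l+1}(\mu,\cdot)\big)\ge t. \tag{9}$$

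For every $\mu$ such that $\{f_{l+1}(\mu,\cdot)>0\}$ is $\mu$-null, add to $N_{l+1}^*(\mu)$ a Borel null set containing it. Call the resulting system $N$. By (9), $G_u(f,\cdot)\ge t$ on $\Theta(u)\cap\Theta_N$. Thus $\delta_u(N)>\delta_u$, contrary to the choice of $N^*$. The claim is proved.

We obtain $n_1,n_2,\dots$ with $\delta_{(n_1,\dots,n_l)}<\varepsilon$ for all $l$. The set $\Theta_\infty=\{\theta:\theta_j\le n_j\text{ for all }j\}$ is compact. Let $\mathscr F$ be the convex set of tests whose components are jointly continuous and vanish for large $j$. For $f\in\mathscr F$, the function $G_{(n_1,\dots,n_l)}(f,\cdot)$ is continuous and does not depend on $l$ when $l$ is large. Call it $G(f,\cdot)$.

For each large $l$, some point of $\Theta(n_1,\dots,n_l)$ satisfies $G(f,\cdot)<\varepsilon$. A subsequence of these points converges to a point of $\Theta_\infty$. Hence
$$\min_{\Theta_\infty}G(f,\cdot)\le\varepsilon\quad\text{for all }f\in\mathscr F .$$
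In $C(\Theta_\infty)$, separate the convex set of the functions $G(f,\cdot)$ from the open convex set of functions everywhere greater than $\varepsilon$. This gives a probability $\sigma$ on $\Theta_\infty$ with $\int G(f,\cdot)\,d\sigma\le\varepsilon$ for all $f\in\mathscr F$.

This integral is a finite sum of integrals of the $f_j$ against finite signed measures on $\mathscr P_1(Y_j)\times Y_j$. By approximation in $L^1$, the inequality extends to jointly Borel tests with finitely many non-zero components. Take the indicators of $N_j(\mu)$ for $j\le l$, and let $l\to\infty$. We get (8), q.e.d.

## 4. Minimax risk for analytic models and related sets

Martin's axiom has been used to pass from statements about every prior to statements about every point in the theory of orthogonal kernels [13]. There the parameter is recovered from a single observation. Here the number of observations needed depends on the prior, and the loss is not separable.

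**THEOREM 3.** *Assume Martin's axiom. For every analytic model,*
$$R(\mathscr P)=\underline R(\mathscr P).$$
*In particular, either some universally measurable estimator is almost surely consistent at every $P\in\mathscr P$, or there is a single prior on $\mathscr P$ whose Bayes risks are bounded away from zero.*

Proof. By (1) we may assume $\underline R<1$. Take $c,\varepsilon>0$ with
$$1-\sqrt{c+\varepsilon}>\underline R(\mathscr P). \tag{10}$$
By Theorem 1 and (1), it suffices to prove that $a(\mathscr P)\ge c$.

For $\mu\in\mathscr P_1(\Omega^{k+1})$, let $K^\mu(x)$ be the conditional law of the last coordinate given that the first $k$ equal $x$. We choose it Borel in $(\mu,x)$, by taking weak limits along cylinders where they exist and a fixed law elsewhere.

Let $W$ be the set of families $(P,(Q_{k,i},\mu_{k,i})_{k\ge0,\,i\ge1})$ in which $P\in\mathscr P$, $Q_{k,i}$ is a sub-probability and $\mu_{k,i}$ a probability on $\Omega^{k+1}$, and, for every $k$,
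$$\sum_iQ_{k,i}=P^{k+1},\qquad\int A\Big(P,\sum_i2^{-i}K^{\mu_{k,i}}(x)\Big)P^k(dx)\le c. \tag{11}$$
These are Borel conditions, so $W$ is analytic or empty. Arrange the pairs $(k,i)$ in one sequence. We first show:

(12) *There is a null system $N$ such that no member of $W$ satisfies $Q_{k,i}(N_{k,i}(\mu_{k,i}))=0$ for all $(k,i)$.*

Otherwise $W$ is non-empty, and Proposition 3 applies to a continuous parametrization of $W$. It gives a probability $\sigma$ on $W$ satisfying (8). Let $\pi$ be the law of $P$ under $\sigma$.

Given a Borel estimator $T$ and an integer $k$, put
$$L(x)=\sum_{\max I\le k}\omega_IT_{|I|}(x_I),\qquad N(\mu)=\{(x,y):y\in S(L(x),K^\mu(x))\}.$$
The set $N(\mu)$ is $\mu$-null and jointly Borel. Outside the $x$-section of $\bigcap_iN(\mu_{k,i})$ we have $L(x)\ll\sum_i2^{-i}K^{\mu_{k,i}}(x)$. By (3) and (11), on $W$,
$$\int A(P,L(x))\,P^k(dx)\le c+P^{k+1}\Big(\bigcap_iN(\mu_{k,i})\Big)\le c+\sum_iQ_{k,i}(N(\mu_{k,i})).$$
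Integrate with respect to $\sigma$, use (8), and let $k\to\infty$. We find $\int a_T\,d\pi\le c+\varepsilon$. By Lemma 1(a) this contradicts (10). So (12) holds.

We now build an estimator from the system $N$ of (12). For $\mu\in\mathscr P_1(\Omega^{k+1})$, the Borel set
$$B_\mu=\Omega^{k+1}\setminus\bigcup_iN_{k,i}(\mu)$$
carries $\mu$. Well-order $\mathscr P_1(\Omega^{k+1})$ so that each element has fewer than $2^{\aleph_0}$ predecessors. For $z\in\Omega^{k+1}$, let $\mu(z)$ be the first $\mu$ with $z\in B_\mu$. It exists, because $z\in B_{\delta_z}$.

By (M1), the sets $D_\mu=\{z:\mu(z)=\mu\}$ are universally measurable. Any probability $\nu$ is carried by $B_\nu\subset\bigcup_{\mu\preceq\nu}D_\mu$. By (M1) again, it is carried by countably many of the $D_\mu$. Therefore
$$T_{2k+1}(z,x)=K^{\mu(z)}(x),\qquad z\in\Omega^{k+1},\ x\in\Omega^k,$$
is universally measurable. For even $n$ let $T_n$ be constant.

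Fix $P\in\mathscr P$. For each $k$, list as $\mu_{k,1},\mu_{k,2},\dots$ the measures $\mu$ with $P^{k+1}(D_\mu)>0$, and let $Q_{k,i}$ be the restriction of $P^{k+1}$ to $D_{\mu_{k,i}}$. If the list is finite, continue it by repeating a term, with $Q_{k,i}=0$. The first condition in (11) holds. Since $D_\mu\subset B_\mu$, we also have
$$Q_{k,i}(N_{k,i}(\mu_{k,i}))=0\quad\text{for all }(k,i).$$

Almost surely, each $\mu_{k,i}$ equals $\mu(X_I)$ for some tuple $I$ disjoint from $\{1,\dots,k\}$. Hence
$$\sum_i2^{-i}K^{\mu_{k,i}}(X_1,\dots,X_k)\ll\Lambda_T(X).$$
If $a_T(P)\le c$, the second condition in (11) would hold too, contradicting (12). So $a_T(P)>c$ for all $P\in\mathscr P$, q.e.d.

In two cases the value is explicit, Borel estimators suffice, and no additional axiom is needed.

**THEOREM 4.** *If $\mathscr P$ is analytic and closed under mixtures, for instance weakly closed and convex, then*
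$$\underline R(\mathscr P)=R(\mathscr P)=R^{\rm Bor}(\mathscr P)=1-\sqrt{a_0(\mathscr P)} .$$
*Such a model is estimable if and only if it is dominated.*

Proof. Proposition 1, applied to a constant estimator, gives $R^{\rm Bor}\le1-\sqrt{a_0}$.

If $a_0<c\le1$, take $\pi$ and $M$ from Proposition 2. Lemma 1(b), with $L_n=M$, gives $a_T\le c$ $\pi$-a.e. for every Borel $T$. By Lemma 1(a), $\underline R\ge1-\sqrt c$. Let $c$ decrease to $a_0$ and use (1), q.e.d.

Convexity alone is not enough: the discrete laws form an undominated convex model, for which the empirical measure is consistent.

**COROLLARY 2.** *Let $\mathscr B$ be the closed Hellinger ball of centre $P_0$ and radius $r\in(0,1]$. Then $R(\mathscr B)=r^2$. For every estimator and every $\eta>0$ there is one $P\in\mathscr B$ such that, almost surely, $h(P,T_n)\ge r-\eta$ for all $n$.*Proof. The affinity is concave and weakly upper semicontinuous, so $\mathscr B$ is convex and weakly closed. Put $t=(1-r^2)^2$. By (2), $A(P,P_0)\ge t$ on $\mathscr B$.

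Given $\mu$, choose a point $x$ which is not an atom of $\mu$. Then $P=tP_0+(1-t)\delta_x$ belongs to $\mathscr B$ and $A(P,\mu)\le t$. Thus $a_0(\mathscr B)=t$, and Theorems 4 and 1 apply, q.e.d.

On an uncountable Polish space, the value found in [3] is therefore reached, within $\eta$, by a law which does not depend on $n$.

The next result shows that the class treated in [1], with Lebesgue measure as reference, is the largest estimable model which does not depend on the coordinates. Write $P_{\rm sc}$ for the part of $P$ which is non-atomic and singular with respect to Lebesgue measure.

**THEOREM 5.** *Let $\mathscr P$ be a model on $\mathbf R^d$ which is invariant under all real-analytic diffeomorphisms, and let $s=\sup_{P\in\mathscr P}\|P_{\rm sc}\|$. Then*
$$\underline R(\mathscr P)=R(\mathscr P)=R^{\rm Bor}(\mathscr P)=1-\sqrt{1-s}.$$

Proof. Put $L_n(x)=(n+1)^{-1}(\gamma_d+\sum_{i\le n}\delta_{x_i})$. Every atom of $P$ appears in the sample, so $a_L(P)=1-\|P_{\rm sc}\|$. Proposition 1 gives the upper bound.

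Enumerate as $\psi_1,\psi_2,\dots$ the functions $\cos\langle q,y\rangle$ and $\sin\langle q,y\rangle$, for $q\in\mathbf Q^d$ with $|q|\le1$. Let the $V_k$ be independent and uniform on the unit ball, and put
$$\varphi(y)=y+\sum_{k\ge1}2^{-k-1}\psi_k(y)V_k .$$
The series is entire, and its Lipschitz constant on $\mathbf R^d$ is at most $1/2$. So $\varphi$ is a real-analytic diffeomorphism.

For distinct points $y_1,\dots,y_m$, the vectors $(\psi_k(y_i))_{i\le m}$ span $\mathbf R^m$. Indeed, the exponentials $q\mapsto e^{{\rm i}\langle q,y_i\rangle}$ are linearly independent on the unit ball. Choose $m$ indices $k$ giving a basis, and condition on the other $V_k$. This shows that $(\varphi(y_1),\dots,\varphi(y_m))$ has a Lebesgue density.

Fix $P_0\in\mathscr P$, and let $\pi$ be the law of the image of $P_0$ under $\varphi$. Under this prior $X_i=\varphi(Y_i)$, where the $Y_i$ are i.i.d. with law $P_0$. Condition on $Y_1,\dots,Y_{n+1}$. Either $X_{n+1}$ repeats an earlier observation, or it has a Lebesgue density given $X_1,\dots,X_n$. Thus $L$ satisfies the hypothesis of Lemma 1(b).

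Diffeomorphisms preserve the mass of the singular continuous part. Lemma 1 therefore gives $\underline R\ge1-\sqrt{1-\|(P_0)_{\rm sc}\|}$. Take the supremum over $P_0$, q.e.d.

In particular, for $d\ge2$, Theorem 2 becomes false if "definable" is replaced by "real-analytic". The orbit of a normal law carried by a line already has $R=1$.

## 5. A model for which Borel estimators do not suffice

The following example borrows the idea behind Blackwell's theorem [4] that no Borel function identifies limits in probability.

**THEOREM 6.** *There is a Borel model $\mathscr P$ with the following two properties.*

(i) *Every prior has Bayes risk zero with one observation.*

(ii) *For every Borel estimator $T$ there is a $P\in\mathscr P$ such that $h(P,T_n)=1$ almost surely for all $n\ge1$.*

*Thus $\underline R(\mathscr P)=0$ and $R^{\rm Bor}(\mathscr P)=1$.*

Proof. Take $\Omega=\mathbf N^{\mathbf N}$, with its usual metric and coordinates $x(j)$. Let $D$ be the Prokhorov distance. Two laws which agree on the first $l$ coordinates are within $2^{-l}$ of each other. Let $(Q_i)$ be a dense sequence in $\mathscr P_1(\Omega)$ in which every term is repeated infinitely often. Put
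$$\mathscr P=\Big\{P:\ \int D(Q_{x(j)},P)\,P(dx)\to0\ \text{ as }j\to\infty\Big\}.$$
This set is Borel. Under any prior, $\mathbb E\,D(Q_{X_1(j)},P)\to0$ by dominated convergence. Along a deterministic subsequence, $Q_{X_1(j)}\to P$ almost surely. This proves (i).

Let $T$ be Borel. For each $n\ge1$ there are dense open sets $O_{n,1}\supset O_{n,2}\supset\cdots$ in $\Omega^n$ such that the restriction of $T_n$ to $G_n=\bigcap_kO_{n,k}$ is continuous. Let the sequence $(n_k)$ take every positive integer value infinitely often.

We construct $P$ as the law of a concatenation of independent blocks. Each block has a fixed length and finitely many possible values. At the start of stage $k$, the law of the first $l\ge k-1$ coordinates is fixed. Write $n=n_k$.

Choose a term $Q$ of the dense sequence within $2^{1-l}$ of all laws having this marginal. Choose distinct integers $i(u,v)$, $1\le u,v\le2^k$, with $Q_{i(u,v)}=Q$. Coordinate $l+1$ will be $i(U,\xi(U))$, where $U$ is uniform on $\{1,\dots,2^k\}$. The map $\xi$ of this set into itself will be chosen at the end of the stage.

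A *box* is a product of $n$ cylinders of equal length. Call it *good* if it is contained in $O_{n,k}$ and if, for $x$ in its intersection with $G_n$, the laws of coordinate $l+1$ under $T_n(x)$ differ by at most $2^{-k}$ in norm. Every box contains a good box, since weak convergence on $\mathbf N$ is convergence in norm. Sub-boxes of good boxes are good.

Let $H$ be the finite set of words which may have been written so far, including coordinate $l+1$ and allowing all choices of $\xi$. Treating the elements of $H^n$ one after another, we find words $s_1,\dots,s_n$ of a common positive length such that
$$[t_1s_1]\times\dots\times[t_ns_n]\ \text{ is good for all }(t_1,\dots,t_n)\in H^n .$$
Append a block which takes each value $s_m$ with probability $1/(kn)$, and otherwise is the constant word with letter $i(1,1)$. With probability at least $(kn)^{-n}$, the $m$-th of $n$ observations receives $s_m$ for every $m$.

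Repeat this operation sufficiently many times, updating $H$ each time. The box $C$ determined by the coordinates of $X_1,\dots,X_n$ written so far is then good with probability at least $1-2^{-k}$, whatever $\xi$ is.

For each box $C$, fix $x_C\in C\cap G_n$, and let $\tau_C$ be the law of coordinate $l+1$ under $T_n(x_C)$. Let $U_1,\dots,U_n$ be the values of $U$ in the $n$ observations, and put
$$F=\{i(u,\xi(u)):\ u\notin\{U_1,\dots,U_n\}\}.$$
If $\xi$ is drawn uniformly, its values outside $\{U_1,\dots,U_n\}$ remain uniform given $C$. Hence $\mathbb E\,\tau_C(F)\le2^{-k}$. Fix a map $\xi$ for which this inequality holds. This ends stage $k$.

Every coordinate $j$ written at stage $k$ satisfies
$$\int D(Q_{x(j)},P)\,P(dx)\le2^{2-k}+1/k,$$
so $P\in\mathscr P$. Also $P^n(O_{n,k})\ge1-2^{-k}$ whenever $n_k=n$, so $P^n(G_n)=1$. At every stage with $n_k=n$ we therefore have
$$\mathbb E_P\,T_n\{y:y(l+1)\in F\}\le3\cdot2^{-k},\qquad P\{y:y(l+1)\notin F\}\le n2^{-k}.$$
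Splitting the affinity over these two sets and applying the Cauchy–Schwarz and Jensen inequalities, we get
$$\mathbb E_P\,\varrho(P,T_n)\le(\sqrt3+\sqrt n)\,2^{-k/2}.$$
Since $k$ can be arbitrarily large, (ii) follows, q.e.d.

Universal measurability therefore cannot be replaced by Borel measurability in Theorem 3. We do not know whether that theorem can be proved without any additional axiom.
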